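# Mixing Laws Rather Than Means: The Effective Number of Sources in Transfer Learning with Source Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guided Adversarial Robust Transfer (GART) learning models the conditional law of a target outcome as a mixture of $L$ source laws. It then fits the mixture by least squares, which sees only the conditional mean. We ask how much the rest of the assumption is worth. Suppose that the sources have noise level $\sigma$ and that their regression vectors have diameter $R$. Least squares treats their disagreement as noise and pays $L(R+\sigma)^2/n$ with $n$ target observations. For Gaussian covariates, we show that the minimax risk is, up to logarithmic factors, that of convex aggregation with only
$$L_{\rm eff}=\frac{R+L\sigma}{R+\sigma}$$
sources. No separation between the sources is needed. Our estimator uses estimated source coefficients and a bound on their noise level, and it knows neither the noise laws nor the target covariance. Its main step simulates, in expectation, a second outcome from the same unobserved source. Least squares can lose the whole gain, and maximum likelihood can be inconsistent even when $L_{\rm eff}<2$.

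*Keywords:* Multi-Source Data; Convex Aggregation; Minimax Rate; Mixture of Regressions; Radon Transform

## 1 Introduction

Transfer learning uses large source samples to make up for a small target sample. Methods such as TransLasso (Li et al., 2022) need some source to be close to the target. The GART method of Xiong et al. (2023) replaces this requirement by source mixing. If $\mathbb P^{(1)},\dots,\mathbb P^{(L)}$ are the source populations and $\mathbb Q$ is the target, the assumption is
$$\mathbb Q_{Y|X}=\sum_{l=1}^L q_l\,\mathbb P^{(l)}_{Y|X}\quad\text{for some } q\in\Delta_L, \tag{1}$$
where $\Delta_L$ is the probability simplex. Such mixtures also underlie maximin regression (Meinshausen and Bühlmann, 2015) and the successor of GART (Xiong et al., 2026).

For linear models with source coefficients $\mathbf B=[b^{(1)},\dots,b^{(L)}]$, assumption (1) implies that the target coefficient is
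$$\beta^*=\mathbf Bq. \tag{2}$$
We call (1) *mixing in law* and (2) *mixing in mean*. The rate of GART uses only (2). With the target noise variance $\sigma_{\mathbb Q}^2$ made explicit, it charges $\sigma_{\mathbb Q}^2L/n$ for learning the weights. Lin et al. (2024) obtain the same term for linear combinations of sources and show that it is necessary in their model. This is the classical price of aggregation, which for convex weights becomes of order $\sqrt{\log L/n}$ when $L$ is large (Juditsky and Nemirovski, 2000; Tsybakov, 2003; Lecué, 2013).

The two assumptions say different things about $\sigma_{\mathbb Q}^2$. Under (1), each target outcome is generated by one unobserved source, so $\sigma_{\mathbb Q}^2$ includes the disagreement between the sources. For strongly heterogeneous sources, this disagreement dominates. Yet, given $X$, it takes only $L$ values, all determined by the sources. **Must it be paid for as noise, once for every source?**

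Work on mixture models does not, to our knowledge, answer this question. Dalalyan and Sebbar (2018) study maximum likelihood over mixtures of known densities. Their loss is the Kullback–Leibler divergence, and for general weights their rates depend on $L$ as in convex aggregation. Work on mixtures of linear regressions exploits small noise (Chen et al., 2020; Diakonikolas and Kane, 2020), but it learns unknown components, with sample sizes that grow with their number and dimension. Here the sources supply the components, only their mean is wanted, and $L$ may exceed $n$.

### 1.1 Our results and contributions

Let $\sigma$ bound the source noise and let $R$ bound the diameter of the source coefficients. For Gaussian target covariates we prove three results.

First, we construct a *list-decoded transfer* (LDT) estimator. Up to logarithms, its squared error is at most
$$\frac{(R+\sigma)(R+L\sigma)}{n}+\Big(\sum_{l}q_l\|\widehat b^{(l)}-b^{(l)}\|\Big)^2$$
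(Theorem 1). The second term is the source error that GART also pays. The first improves on $L(R+\sigma)^2/n$ by a factor of order $\min\{L,\,1+R/\sigma\}$. The bound holds for every configuration of sources and every $q$. In particular, it holds when $L\sigma\gg R$, where an observation is typically compatible with many sources.

Second, we prove a lower bound that matches up to logarithms (Theorem 2 and Corollary 1). For all $n$, $L$, $R$ and $\sigma$, passing from (2) to (1) replaces $L$ by $L_{\rm eff}$ in the convex aggregation rate.

Third, neither standard estimator attains this rate. Least squares can lose a factor of nearly $L$, and maximum likelihood can have risk of order $R^2$ where $R^2/n$ is attainable up to logarithms (Propositions 3 and 4).

Two ingredients are borrowed. Gaussian projections of two points collide with probability inversely proportional to their distance, which is the basis of the hashing scheme of Datar et al. (2004). Random coefficient models can be treated by Radon inversion (Beran et al., 1996; Hoderlein et al., 2010). We use the inversion to transfer an estimator that needs two outcomes per individual to data with one, and we bound its variance without reference to the dimension. The rate also has an analogue under communication constraints, where $u$ bits per sample divide the effective alphabet size by $2^u$ (Barnes et al., 2020).

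### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|W\|_{L^2}=(\mathbf E\|W\|^2)^{1/2}$. The $N(0,v^2)$ density is $\varphi_v$, and $\hat f(\omega)=\int f(u)e^{-\mathrm i\omega u}du$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the eigenvalue bounds of Assumption 2 and on the fixed choices of $f,\chi,C_0$ in Section 3. Throughout, $L\ge2$, $n\ge48$ and $R,\sigma>0$.

## 2 Mixing in law: model definition and identification

### 2.1 The effective number of sources

Source $l$ follows the model $Y=X^\top b^{(l)}+\epsilon^{(l)}$, with noise independent of $X$. Under (1), the $n$ target observations are independent copies of
$$Y^{\mathbb Q}=(X^{\mathbb Q})^\top b^{(Z)}+\epsilon^{(Z)},\qquad \mathbf P(Z=l)=q_l, \tag{3}$$
where $Z$ is unobserved and independent of the covariates and the noise variables. Suppose that $\max_{l,l'}\|b^{(l)}-b^{(l')}\|\le R$, and define
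$$s=R+\sigma,\qquad L_{\rm eff}=\frac{R+L\sigma}{R+\sigma}\in[1,L].$$
The worst-case order of $\sigma_{\mathbb Q}$ is $s$.

### 2.2 Short lists of candidate sources

To motivate the estimator, suppose for now that the sources are known, $X\sim N(0,I)$, and the noise is bounded by $\sigma$. An observation $(X,Y)$ gives a list $\mathcal I=\{l:|Y-X^\top b^{(l)}|\le\sigma\}$ that contains $Z$. A source at distance $r$ from $b^{(Z)}$ enters the list with probability $O(\sigma/r)$. Hence, for any configuration,
$$\mathbf E\sum_{l\in\mathcal I}\|b^{(l)}-b^{(Z)}\|\lesssim L\sigma. \tag{4}$$

Let $\mu$ be the mean of the listed vectors, and let $\Pi$ project onto the span of their differences. If we had a second observation $(X',Y')$ with the same $Z$, then $\mu+\Pi X'(Y'-X'^\top\mu)$ would be unbiased for $b^{(Z)}$. Its conditional variance would be at most a constant times
$$|\mathcal I|\big(\|b^{(Z)}-\mu\|^2+\sigma^2\big)\le R\sum_{l\in\mathcal I}\|b^{(l)}-b^{(Z)}\|+L\sigma^2 .$$
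By (4), this has expectation $O(L\sigma s)$, in place of the $Ls^2$ of least squares.

### 2.3 Identification of a second outcome

No second observation is available. However, rotating $X$ against an independent copy gives $X=U\cos\theta+U'\sin\theta$, with $U$ and $U'$ independent. Apart from noise, $Y$ is then the projection in direction $\theta$ of the pair of outcomes $(U^\top b^{(Z)},U'^\top b^{(Z)})$. The law of $(U,U')$ does not depend on $\theta$. We can therefore recover expectations involving both outcomes by integrating over directions.

The next result is a form of the planar Radon inversion formula (see Natterer, 1986), with the decay that we need.

**Proposition 1.** *For smooth, compactly supported $f,g:\mathbb R\to\mathbb R$, let*
$$K(t,z)=\frac1{4\pi^2}\int|\omega|\,\hat f(\omega)\hat g(t\omega)e^{\mathrm i\omega z}\,d\omega .$$
*Then $K$ is real, $f(u)g(v)=\int K(t,u+tv)\,dt$, and $|K(t,z)|\le C_{f,g}/(1+t^2+z^2)$.*

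The noise must also be the projection of a single planar noise in every direction. This can be arranged if we allow a signed weight. The construction is Kirchhoff's formula for the wave equation.

**Proposition 2.** *Let $\mathbf E\epsilon^2\le\sigma^2$ and $\tilde\epsilon=\varsigma\epsilon+\sigma\zeta$, where $\varsigma$ is a random sign and $\zeta\sim N(0,1)$. Let $\Omega$ consist of the first two coordinates of a uniform point on the unit sphere of $\mathbb R^3$, and let $\boldsymbol\zeta\sim N(0,I_2)$. Take $\epsilon,\varsigma,\zeta,\Omega,\boldsymbol\zeta$ independent, and put*
$$(\xi,\xi')^\top=\epsilon\,\Omega+\sigma\boldsymbol\zeta,\qquad \Lambda=1+\epsilon\,\Omega^\top\boldsymbol\zeta/\sigma .$$
*Then $\mathbf E\Lambda=1$ and $\mathbf E\Lambda^2\le2$. For every $\theta$ and every bounded measurable $F$,*
$$\mathbf EF(\tilde\epsilon)=\mathbf E\big[\Lambda F(\xi\cos\theta+\xi'\sin\theta)\big].$$

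## 3 Estimation of the target model

As in GART, source $l$ sends an estimate $\widehat b^{(l)}$ and no individual-level data. Set
$$\widehat R=\max_{l,l'}\|\widehat b^{(l)}-\widehat b^{(l')}\|,\qquad a=\sigma+\widehat R/L,\qquad \kappa=C_0\sqrt{\log n},\qquad h=\kappa a,\qquad r_k=2^kh,$$
where $C_0\ge1$ is a large constant. Let $J\ge0$ be the smallest integer with $2^Ja\ge\widehat R+\sigma$. Split the target sample into three parts of size $m=\lfloor n/3\rfloor$. Let $\widehat\Sigma$ be the average of $X^{\mathbb Q}(X^{\mathbb Q})^\top$ over the third part.

### 3.1 Construction of the lists

For $x\in\mathbb R^p$ and $j\in\mathbb Z$, define
$$\mathcal I_j(x)=\{l:|x^\top\widehat b^{(l)}-jh|\le2h\}.$$
Let $\mu_j(x)$ be the mean of $\widehat b^{(l)}$ over this list, or $\widehat b^{(1)}$ if the list is empty. For $1\le k\le J$, let
$$V_{jk}(x)=\operatorname{span}\big\{\widehat b^{(l)}-\mu_j(x):\ l\in\mathcal I_j(x),\ \|\widehat b^{(l)}-\mu_j(x)\|\ge2^ka\big\}.$$
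Define $V_{j0}(x)$ in the same way without the restriction on the norm. Write $d_{jk}(x)=\dim V_{jk}(x)$.

For a subspace $V$ with basis matrix $F$, let $A(V)=F(F^\top\widehat\Sigma F)^{-1}F^\top$ if $1\le\dim V\le m/4$, and $A(V)=0$ otherwise. Put $A_{jk}(x)=A(V_{jk}(x))$.

### 3.2 The LDT estimator

Fix a smooth $f\ge0$ supported in $[-1,1]$ with $\sum_{j\in\mathbb Z}f(u-j)=1$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $g_0(v)=v\chi(v)$, and let $g_k(v)=v\{\chi(v)-\chi(2v)\}$ for $k\ge1$. These functions split a residual according to its size:
$$\sum_{k=0}^Jr_kg_k(v/r_k)=v\chi(v/r_J). \tag{5}$$
Let $K_k$ be the kernel of Proposition 1 for $(f,g_k)$.

Pair each observation in the first part with its own covariate vector $G$ from the second part. Draw a fresh sign $\varsigma$ and a fresh $\zeta\sim N(0,1)$, and set $(X,Y)=(\varsigma X^{\mathbb Q},\,\varsigma Y^{\mathbb Q}+\sigma\zeta)$. For $0\le k\le J$ and $t\in\mathbb R$, let $\theta=\arctan(2^{-k}t)$ and
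$$U=X\cos\theta-G\sin\theta,\qquad U'=X\sin\theta+G\cos\theta .$$
Define
$$\Phi_k(t)=r_k\sum_jK_k\Big(t,\ \frac{Y}{h\cos\theta}-j-\frac{t\,U'^\top\mu_j(U)}{r_k}\Big)A_{jk}(U)\,U', \tag{6}$$
$$\Phi=\sum_jf(Y/h-j)\,\mu_j(X)+\sum_{k=0}^J\int\Phi_k(t)\,dt. \tag{7}$$
The estimator $\widehat\beta_{\rm LDT}$ is the average of the $m$ resulting copies of $\Phi$.

**Remark 1 (Computation).** The sum in (6) has at most $5L$ nonzero terms. Each integral in (7) may be replaced by $\Phi_k(t)/\pi(t)$ for a single draw $t$ from the density $\pi(t)\propto\min\{(1+t^2)^{-1/2},\,L(1+t^2)^{-1}\}$. This preserves the mean and, by (11) below, the variance bound.

## 4 Theoretical analysis

### 4.1 Model assumptions

**Assumption 1.** Model (3) holds, and $\mathbf E\exp(u\epsilon^{(l)})\le\exp(\sigma^2u^2/2)$ for all $u$ and $l$. The bound $\sigma$ is known. The noise laws are unknown and may differ.

**Assumption 2.** $X^{\mathbb Q}\sim N(0,\Sigma)$, where $\Sigma$ is unknown and has eigenvalues in $[c_1,C_1]$ for constants $0<c_1\le C_1$.

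**Assumption 3.** The source estimates are independent of the target sample, and $\eta_l:=\|\widehat b^{(l)}-b^{(l)}\|\le\sigma$ for all $l$.

For a Lasso fitted to $N_l$ observations of a $k_l$-sparse source, the usual conditions give $\eta_l^2=O(\sigma^2k_l\log p/N_l)$ with high probability. Assumption 3 then asks only that $k_l\log p/N_l$ be small, as GART does.

### 4.2 Theoretical properties

**Theorem 1.** *Suppose that Assumptions 1–3 hold and that $C_0$ is large enough in terms of $c_1,C_1$. Then, conditionally on the source estimates, for every $p$ and every $q\in\Delta_L$,*
$$\mathbf E\|\widehat\beta_{\rm LDT}-\beta^*\|^2\lesssim\frac{s^2L_{\rm eff}}{n}\,\log^{3/2}(n)\log^2(eL)+\Big(\sum_{l=1}^Lq_l\eta_l\Big)^2 .$$

With Lasso estimates, the last term has the form of the source term in Corollary 2 of Xiong et al. (2023). Thus using the fine structure of the mixture does not amplify the source errors.

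For the lower bound we give the statistician more information. Let $\Sigma=I_p$ with $p\ge L$, let all noise laws be $N(0,\sigma^2)$, and let $\mathbf B$ be known. Define
$$\mathfrak R_n=\sup_{\mathbf B:\ \operatorname{diam}\le R}\ \inf_{\widehat\beta}\ \sup_{q\in\Delta_L}\mathbf E\|\widehat\beta-\mathbf Bq\|^2$$
and
$$\psi_n(M)=\min\Big\{R^2,\ \frac{s^2M}{n},\ Rs\sqrt{\frac1n\log\Big(e+\frac{Ms}{R\sqrt n}\Big)}\Big\}.$$
This is the convex aggregation rate for $M$ predictors of diameter $R$ at noise level $s$ (Tsybakov, 2003). Mixing in mean at that noise level therefore has rate $\psi_n(L)$.

**Theorem 2.** $\mathfrak R_n\gtrsim\psi_n(L_{\rm eff})$.

**Corollary 1.** $\psi_n(L_{\rm eff})\lesssim\mathfrak R_n\lesssim\psi_n(L_{\rm eff})\log^{3/2}(n)\log^2(eL)$.

The proof of Theorem 2 explains $L_{\rm eff}$. It takes about $R/\sigma$ sources with noise $\sigma$ to imitate one source with noise $R$, so $L$ sources can imitate about $L\sigma/R$ noisy ones.

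The term $s^2L_{\rm eff}/n$ has three regimes.

| Heterogeneity | Mixing in mean | Mixing in law |
|---|---|---|
| $R\le\sigma$ | $L\sigma^2/n$ | $L\sigma^2/n$ |
| $\sigma\le R\le L\sigma$ | $LR^2/n$ | $L\sigma R/n$ |
| $R\ge L\sigma$ | $LR^2/n$ | $R^2/n$ |

In the last regime the risk is, up to logarithms, what it would be if $Z$ were observed. For example, when $L=R/\sigma=n$, the rate under mixing in mean is $R^2\sqrt{\log n/n}$, while Theorem 1 gives $R^2\log^{7/2}(n)/n$.

**Remark 2 (The design matters).** Assumption 2 cannot be weakened to sub-Gaussianity. Let $X$ be uniform on $\{-1,1\}^L$, let $b^{(l)}$ be $R/\sqrt2$ times the $l$-th coordinate vector, and let $\sigma\le R$. Then the minimax risk under (3) is at least $c\,\psi_n(L)$, however small $\sigma$ is. See Section A.2.

**Remark 3 (Protection against negative transfer).** Suppose only that the target follows a linear model, with $\mathbf E(\epsilon^{\mathbb Q}|X)=0$ and $\mathbf E(\epsilon^{\mathbb Q})^4\le v^4$, and that Assumption 2 holds. Fit GART and LDT on half of the sample, and keep the one with the smaller squared loss on the other half. Let $n\delta\ge C$. By Chebyshev's inequality, with probability $1-\delta$, each candidate with error $\Delta$ has excess validation loss within $\frac12\Delta^\top\Sigma\Delta+Cv^2/(n\delta)$ of $\Delta^\top\Sigma\Delta$. The selected estimator therefore has squared error at most $C$ times the smaller of the two, plus $Cv^2/(n\delta)$. This cost does not involve $L$.

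### 4.3 Comparison to least squares and maximum likelihood

Both results below take $\Sigma=I$, Gaussian noise of variance $\sigma^2$, known sources, and a sufficiently large dimension. Let $\widehat\beta_{\rm LS}$ minimize the target squared loss over the convex hull of the sources. This is the source-mixing estimator from which GART calibrates its uncertainty set.

**Proposition 3.** *If $R\ge\sigma$ and $n\ge L^3$, there are $\mathbf B$ and $q$ in model (3) with $\mathbf E\|\widehat\beta_{\rm LS}-\beta^*\|^2\gtrsim R^2L/n$.*

When $R=L\sigma$ and $n=L^3$, this exceeds the bound of Theorem 1 by a factor of order $L/\log^{7/2}L$.

Maximum likelihood uses the whole law, but it can do worse still.

**Proposition 4.** *For all large $n$, there are $\mathbf B$ and $q$ with $L=2n^3$ and $L_{\rm eff}<2$ such that any maximum likelihood estimator $\widehat q$ over $\Delta_L$ satisfies $\mathbf E\|\mathbf B\widehat q-\beta^*\|^2\gtrsim R^2$.*

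On the same instance, LDT has risk $O(R^2\log^{7/2}(n)/n)$. The likelihood assigns observations to sources that fit them by chance, and these errors do not average out. The second term of (7) removes this kind of bias.

## 5 Discussion

Mixing in law is a stronger resource than mixing in mean when the sources disagree by much more than their noise. Up to logarithms, its worst-case value is described by the single number $L_{\rm eff}$. When $R\lesssim\sigma$, as one expects for weak genetic signals, Theorem 2 shows that it brings no worst-case improvement in rate.

Several questions remain. We do not know whether the logarithms in Corollary 1 can be removed, and we do not claim that the source term in Theorem 1 is optimal. The rotation in Section 2.3 needs Gaussian covariates. Remark 2 rules out general sub-Gaussian designs but leaves other smooth designs open. Finally, we have not tuned the constants or studied the estimator numerically.

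---

# Supplementary Materials

## A Proofs

Sections A.1 and A.2 prove the two theorems. Section A.3 proves the lemmas, the corollary and the propositions.

### A.1 Proof of Theorem 1

Put $\Gamma_k=h(L\kappa2^k)^{1/2}$ and $\Gamma=\Gamma_J$. Since $\widehat R\le R+2\sigma$, the definitions give
$$2^Ja\le2(\widehat R+\sigma)\le6s,\qquad 2^J\le2L,\qquad La\le2(R+L\sigma).$$
Consequently,
$$r_k\lesssim\Gamma_k=2^{(k-J)/2}\Gamma,\qquad \Gamma^2=\kappa^3(La)(2^Ja)\lesssim\kappa^3s^2L_{\rm eff}. \tag{8}$$

Until Step 4 we condition on $Z=l$ and write $b=b^{(l)}$ and $\widehat b=\widehat b^{(l)}$. Then $Y=X^\top b+\tilde\epsilon$, with $\tilde\epsilon$ as in Proposition 2, and $X,G,\tilde\epsilon,\widehat\Sigma$ are independent. For each fixed $(k,t)$, the vectors $U,U'$ are independent $N(0,\Sigma)$ and are independent of $(\tilde\epsilon,\widehat\Sigma)$. Every center satisfies
$$\|b-\mu_j\|\le\widehat R+\sigma\le2^Ja. \tag{9}$$

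We use three lemmas.

**Lemma 1.** *Let $T_j(x)=\sum_{l'\in\mathcal I_j(x)}(\|\widehat b^{(l')}-b\|+a)$. Then*
$$d_{jk}(x)\big(2^ka+\|b-\mu_j(x)\|\big)\le3T_j(x).$$
*For fixed $u\in\mathbb R$ and $i\in\mathbb Z$, the random index $j=\lfloor(U^\top b+u)/h\rfloor+i$ satisfies $\mathbf ET_j(U)\lesssim Lh$.*

**Lemma 2.** *Let $V$ be a fixed subspace of dimension $d$, and let $\Pi$ be the projection onto $V$ that is orthogonal for the inner product defined by $\Sigma$. For every fixed $z$,*
$$\mathbf E\|A(V)\|_F^2\lesssim d,\qquad \mathbf E\|(A(V)\Sigma-\Pi)z\|^2\lesssim\frac dm\|z\|^2 .$$

**Lemma 3.** *If $1\le w\le W$, $0\le\lambda\lesssim W$, $D\in\mathbb R$ and $\zeta\sim N(0,1)$, then*
$$\mathbf E\frac{1+\zeta^2}{\{w^2+(D+\lambda\zeta)^2\}^2}\lesssim\frac1{w^3(w+|D|)(1+|D|/W)^3}.$$

**Step 1: the second moment.** Fix $(k,t)$, let $w=\sqrt{1+t^2}$, and condition on $(U,\tilde\epsilon)$. We have $X=U\cos\theta+U'\sin\theta$ and $\tan\theta/h=t/r_k$. The second argument of $K_k$ in (6) is therefore
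$$D_j+\frac{t\,U'^\top(b-\mu_j)}{r_k}=D_j+\lambda_j\zeta_j,\qquad D_j=\frac{U^\top b+\tilde\epsilon/\cos\theta}{h}-j.$$
Here $\zeta_j$ is a standard normal linear function of $U'$. Since $\kappa\ge1$, inequality (9) gives
$$0\le\lambda_j\lesssim W_j:=w\Big(1+\frac{\|b-\mu_j\|}{2^ka}\Big),\qquad w\le W_j\le W:=2^{J-k+1}w .$$
For any fixed matrix $A$, we have $\mathbf E[\|AU'\|^2\mid\zeta_j]\lesssim\|A\|_F^2(1+\zeta_j^2)$. By Proposition 1 and Lemmas 2 and 3, the $j$-th term of $\Phi_k(t)$ has conditional second moment at most a constant times
$$\frac{r_k^2\,d_{jk}}{w^3(w+|D_j|)(1+|D_j|/W_j)^3}\le\frac{3r_k^2\,T_j}{2^ka}\cdot\frac1{w^2(w+|D_j|)^2(1+|D_j|/W)^2}. \tag{10}$$
The inequality uses $d_{jk}\le3T_jw/(2^kaW_j)$, from Lemma 1, and $W_j(1+|D_j|/W_j)\ge w+|D_j|$.

Reindex the sum by $j=\lfloor(U^\top b+\tilde\epsilon/\cos\theta)/h\rfloor+i$, so that $|D_j+i|\le1$. Lemma 1, applied conditionally on $\tilde\epsilon$, gives $\mathbf ET_j\lesssim Lh$ for each $i$. Moreover $r_k^2Lh/(2^ka)=\Gamma_k^2$. Minkowski's inequality and (10) now yield
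$$\|\Phi_k(t)\|_{L^2}\lesssim\frac{\Gamma_k}{w}\sum_{i\in\mathbb Z}\frac1{(w+|i|)(1+|i|/W)}\lesssim\frac{\Gamma_k}{w}\Big(1+\log\frac Ww\Big).$$

For large $t$ we use a cruder bound. Each source lies in at most five lists, so $\sum_j\sqrt{d_{jk}}\le5L$. Since $|K_k|\lesssim w^{-2}$, Minkowski's inequality conditionally on $U$ gives $\|\Phi_k(t)\|_{L^2}\lesssim r_kL/w^2$. With (8), the two bounds combine to
$$\|\Phi_k(t)\|_{L^2}\lesssim\Gamma\,2^{(k-J)/2}(J-k+1)\min\{1/w,\ L/w^2\}. \tag{11}$$

The first term of (7) is a convex combination of centers, so it lies within $2^Ja\lesssim\Gamma$ of $b$. Integrating (11) over $t$ and summing over $k$ gives
$$\|\Phi-b\|_{L^2}\lesssim\Gamma\log(eL). \tag{12}$$

**Step 2: the mean is that of a statistic with two outcomes.** Condition on $\widehat\Sigma$. Take $U,U'$ independent $N(0,\Sigma)$, and take $(\xi,\xi',\Lambda)$ from Proposition 2 with $\epsilon=\epsilon^{(l)}$, independently of them. Put $y=U^\top b+\xi$ and $y'=U'^\top b+\xi'$.

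In the expectation of (6), replace $\tilde\epsilon$ by $\xi\cos\theta+\xi'\sin\theta$ and insert the weight $\Lambda$. This turns $Y/\cos\theta$ into $y+y'\tan\theta$. Hence
$$\mathbf E[\Phi_k(t)\mid\widehat\Sigma]=\mathbf E\Big[\Lambda\,r_k\sum_jK_k\Big(t,\ \frac yh-j+t\,\frac{v_j}{r_k}\Big)A_{jk}U'\ \Big|\ \widehat\Sigma\Big],$$
where $v_j=y'-U'^\top\mu_j$, and $\mu_j$ and $A_{jk}$ are evaluated at $U$.

The variables on the right no longer depend on $t$. Fubini's theorem applies because $|K_k|\lesssim(1+t^2)^{-1}$, the sum has at most $5L$ nonzero terms, and the matrices $A_{jk}$ range over a finite set. Integrate by Proposition 1, and treat the first term of (7) by Proposition 2 with $\theta=0$. We obtain $\mathbf E[\Phi\mid\widehat\Sigma]=\mathbf E[\Lambda H\mid\widehat\Sigma]$, where
$$H=\sum_jf_j\Big\{\mu_j+\sum_kr_kg_k(v_j/r_k)A_{jk}U'\Big\},\qquad f_j=f(y/h-j).$$
Let $\bar H$ be the expectation of $H$ over $U'$ alone. Since $\mathbf E\Lambda=1$ and $\mathbf E\Lambda^2\le2$, the Cauchy–Schwarz inequality gives
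$$\big\|\mathbf E[\Phi\mid\widehat\Sigma]-b\big\|_{L^2}\le\sqrt2\,\|\bar H-b\|_{L^2}. \tag{13}$$

**Step 3: the bias.** We have $v_j=U'^\top(b-\mu_j)+\xi'$. Gaussian integration by parts gives
$$\mathbf E_{U'}[r_kg_k(v_j/r_k)U']=\alpha_{jk}\Sigma(b-\mu_j),\qquad \alpha_{jk}=\mathbf E_{U'}\,g_k'(v_j/r_k).$$
The left side has norm $O(r_k)$ because $|g_k|\le2$. The functions $g_k(\cdot/r_k)$ have supports of bounded overlap. Therefore
$$|\alpha_{jk}|\,\|b-\mu_j\|\lesssim r_k,\qquad \sum_k|\alpha_{jk}|\lesssim1. \tag{14}$$
Let $\Pi_{jk}$ be the $\Sigma$-orthogonal projection onto $V_{jk}(U)$. Then $\bar H-b=\mathrm{(I)}+\mathrm{(II)}+\mathrm{(III)}$, where
$$\begin{aligned}
\mathrm{(I)}&=\sum_jf_j\Big(\sum_k\alpha_{jk}-1\Big)(b-\mu_j),\\
\mathrm{(II)}&=\sum_{j,k}f_j\alpha_{jk}(\Pi_{jk}-I)(b-\mu_j),\\
\mathrm{(III)}&=\sum_{j,k}f_j\alpha_{jk}(A_{jk}\Sigma-\Pi_{jk})(b-\mu_j).
\end{aligned}$$

By (9) and (14), the norms of (I) and (II) are always $O(s)$. Consider the event
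$$\mathcal G=\big\{|U^\top(b-\widehat b)+\xi|\le h,\ \ |\xi'|\le h/4\big\}.$$
The variables $\xi,\xi'$ are sub-Gaussian with variance proxy $2\sigma^2$, and $\eta_l\le\sigma\le h/\kappa$. Thus $\mathbf P(\mathcal G^c)\lesssim e^{-c\kappa^2}$. On $\mathcal G$, we have $l\in\mathcal I_j(U)$ whenever $f_j\ne0$.

For (I), differentiating (5) shows that $\sum_kg_k'(v/r_k)=1$ for $|v|\le r_J$. Since $\|b-\mu_j\|\le r_J/\kappa$, on $\mathcal G$ we have
$$\Big|\sum_k\alpha_{jk}-1\Big|\lesssim\mathbf P_{U'}(|v_j|>r_J)\lesssim e^{-c\kappa^2}.$$

For (II), work on $\mathcal G$ and fix $j$ with $f_j\neq0$. There are two cases.

- If $\widehat b-\mu_j\in V_{jk}$, then $\|(\Pi_{jk}-I)(b-\mu_j)\|=\|(\Pi_{jk}-I)(b-\widehat b)\|\lesssim\eta_l$. By (14), these $k$ contribute $O(\eta_l)$ in total.
- Otherwise $k\ge1$ and $\|\widehat b-\mu_j\|<2^ka$, so $\|b-\mu_j\|\le2^{k+1}a=2r_k/\kappa$. As $g_k$ vanishes on $[-1/2,1/2]$, we get $|\alpha_{jk}|\lesssim\mathbf P_{U'}(|v_j|\ge r_k/2)\lesssim e^{-c\kappa^2}$. These $k$ contribute $O(se^{-c\kappa^2})$ in total.

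For $C_0$ large enough, it follows that $\|\mathrm{(I)}+\mathrm{(II)}\|_{L^2}\lesssim\eta_l+s/\sqrt n$.

In (III), only $j=\lfloor y/h\rfloor+i$ with $i\in\{0,1\}$ contribute. For these indices, Lemma 1 gives $r_k^2\,\mathbf Ed_{jk}\lesssim\Gamma_k^2$. Apply Lemma 2 conditionally on $(U,\xi,\xi')$, with $z=\alpha_{jk}(b-\mu_j)$, and use (14). This gives
$$\|\mathrm{(III)}\|_{L^2}\lesssim\sum_k\Gamma_k/\sqrt m\lesssim\Gamma/\sqrt n .$$
By (13),
$$\big\|\mathbf E[\Phi\mid\widehat\Sigma,Z=l]-b^{(l)}\big\|_{L^2}\lesssim\eta_l+\frac{s+\Gamma}{\sqrt n}. \tag{15}$$

**Step 4: averaging.** Given $\widehat\Sigma$, the $m$ copies of $\Phi$ are independent and identically distributed. Hence
$$\mathbf E\|\widehat\beta_{\rm LDT}-\beta^*\|^2\le\frac1m\mathbf E\|\Phi-\beta^*\|^2+\big\|\mathbf E[\Phi\mid\widehat\Sigma]-\beta^*\big\|_{L^2}^2 .$$
Bound the first term by (12) and $\|b^{(l)}-\beta^*\|\le R$. Bound the second by averaging (15) with weights $q_l$ and applying Minkowski's inequality. The total is at most a constant times
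$$\frac{s^2+\Gamma^2\log^2(eL)}n+\Big(\sum_lq_l\eta_l\Big)^2 .$$
The theorem follows from (8). ∎

### A.2 Proof of Theorem 2

Below, densities are conditional densities of $Y$ given $X$, and $\mathbf E$ in front of an integral averages over $X$. The vectors $\mathbf e_j,\mathbf e_i',\mathbf e_i''$ are jointly orthonormal. The following lemma holds for any law of $X$.

**Lemma 4.** *Let $M\ge2$, and let $p_0,\dots,p_M$ be densities of mixtures of the sources. Suppose that, for $j\ge1$, the regression vector of $p_j$ is $v+\rho\mathbf e_j$, where $v$ is fixed and $\rho\asymp R$. Put $\bar p=\frac12p_0+\frac1{2M}\sum_{j\ge1}p_j$. Suppose that the matrix $(\mathbf E\int p_jp_{j'}/\bar p\,dy)_{j,j'\ge1}$ is invariant under permutations of the indices, and that*
$$\mathcal J:=\mathbf E\int\frac{(p_1-p_2)^2}{\bar p}\,dy\lesssim\frac{R^2}{s^2}.$$
*Then $\inf_{\widehat\beta}\sup_q\mathbf E\|\widehat\beta-\mathbf Bq\|^2\gtrsim\psi_n(M)$.*

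Changing $M$ by a constant factor changes $\psi_n(M)$ by at most a constant factor. It thus suffices to verify the lemma with $M\gtrsim L_{\rm eff}$. In each case below, invariance follows by permuting $\mathbf e_1,\dots,\mathbf e_M$. Sources that we do not specify are copies of specified ones. Let $S=\lceil R/\sigma\rceil$.

**Case 1: $R\le5\sigma$.** Take $M=L$ and $b^{(j)}=\rho\mathbf e_j$ with $\rho=R/20$. Let $p_j$ be the density of source $j$, and let $p_0$ be their average. By convexity of the $\chi^2$ divergence,
$$\mathcal J\le4\chi^2(p_1\|\bar p)\le4\chi^2(p_1\|p_2)=4\{(1-4\rho^2/\sigma^2)^{-1/2}-1\}\lesssim R^2/s^2 .$$

**Case 2: $R>5\sigma$ and $L<4S$.** Here $L_{\rm eff}\le5$ and $s\asymp R$. Use the same construction with $M=2$. Then $\mathcal J\le4$.

**Case 3: $R>5\sigma$ and $L\ge4S$.** Let $M=\lfloor L/(2S)\rfloor$, so that $M\ge2$ and $M\gtrsim L_{\rm eff}$. With $\rho=R/5$, take the $2MS$ sources
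$$\rho(\mathbf e_j+\mathbf e_i')\quad(j\le M,\ i\le S),\qquad\qquad 3\rho\,\mathbf e_i''\quad(i\le MS).$$
Their diameter is at most $R$, and they use $M+S+MS\le L$ dimensions. Let $p_j$ be the uniform mixture of the $S$ sources involving $\mathbf e_j$, and let $p_0$ be the uniform mixture of the last $MS$ sources. Note that $\sigma<\rho$ and $S\sigma\asymp\rho\asymp s$.

Fix $y$, and let $N_y=\#\{i:|y-3\rho X^\top\mathbf e_i''|\le\sigma\}$. This variable is independent of $p_1(y|X)$. It is binomial with $MS$ trials and success probability $\pi_y\gtrsim S^{-1}e^{-y^2/(9\rho^2)}$. Therefore
$$\mathbf E\frac1{N_y+1}\le\frac1{MS\pi_y}\lesssim\frac{e^{y^2/(9\rho^2)}}M .$$
We have $\bar p\gtrsim(N_y/\rho+p_1)/M$. Using $z/(N+z)\le(z+1)/(N+1)$ with $z=\rho p_1$, we get
$$\frac{p_1^2}{\bar p}\lesssim M\,\frac{\rho p_1^2+p_1}{N_y+1}.$$

Now $p_1=S^{-1}\sum_i\varphi_\sigma(y-\rho X^\top\mathbf e_1-\rho X^\top\mathbf e_i')$. For each $i$,
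$$\mathbf E[p_1\mid X^\top\mathbf e_1,X^\top\mathbf e_i']\le\frac1{S\sigma}+\frac1\rho\lesssim\frac1\rho .$$
Multiplying by the $i$-th summand, taking expectations and summing gives $\rho\,\mathbf Ep_1^2\lesssim\mathbf Ep_1$. Finally $\mathbf Ep_1=\varphi_\tau(y)$, with $\tau^2=2\rho^2+\sigma^2\le3\rho^2$. Hence
$$\mathcal J\le2\,\mathbf E\int\frac{p_1^2}{\bar p}\,dy\lesssim\int e^{y^2/(9\rho^2)}\varphi_\tau(y)\,dy\lesssim1 .$$
This proves the theorem. ∎

For Remark 2, take $M=L$, let $p_j$ be the density of source $j$, and let $p_0$ be their average. Given $X$, each $p_j$ is one of two densities $p_\pm$, which occur with frequencies $\pi_\pm$. Since $\bar p\ge\pi_\pm p_\pm$, we have $L^{-1}\sum_j\int p_j^2/\bar p\,dy\le2$. By symmetry $\mathcal J\le4$, and Lemma 4 applies.

### A.3 Proof of Lemmas, Corollaries and Propositions

#### A.3.1 Proof of Lemma 1

Since $\mu_j$ is the mean of the list, $|\mathcal I_j|\,(\|b-\mu_j\|+a)\le T_j$. As $d_{jk}\le|\mathcal I_j|$, this proves the first claim for $k=0$, and it gives $d_{jk}\|b-\mu_j\|\le T_j$ for all $k$. For $k\ge1$, counting the spanning vectors gives
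$$d_{jk}\,2^ka\le\sum_{l'\in\mathcal I_j}\|\widehat b^{(l')}-\mu_j\|\le2T_j .$$

For the second claim, $l'\in\mathcal I_j(U)$ implies $|U^\top(\widehat b^{(l')}-b)-u-ih|\le3h$. This event has probability at most $\min\{1,Ch/\|\widehat b^{(l')}-b\|\}$. Since $a\le h$, each source contributes $O(h)$ to $\mathbf ET_j$. ∎

#### A.3.2 Proof of Lemma 2

If $d=0$ or $d>m/4$, then $A(V)=0$ and both claims are immediate. Otherwise choose $F$ with $F^\top\Sigma F=I_d$, and put $Q=F^\top\widehat\Sigma F$. Then $mQ$ is standard Wishart with $m\ge16$ degrees of freedom. By von Rosen (1988),
$$\mathbf EQ^{-1}=\frac{m}{m-d-1}I_d,\qquad \mathbf EQ^{-2}=\frac{m^2(m-1)}{(m-d)(m-d-1)(m-d-3)}I_d .$$
Both scalars are $1+O(d/m)$, so $\mathbf E(Q^{-1}-I)^2\preceq C(d/m)I$. The claims follow from $A(V)=FQ^{-1}F^\top$ and $A(V)\Sigma-\Pi=F(Q^{-1}-I)F^\top\Sigma$. ∎

#### A.3.3 Proof of Lemma 3

If $|D|\le w$, the left side is at most $2w^{-4}$, which suffices. Let $|D|>w$.

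The event $|\lambda\zeta|\le|D|/2$ contributes $O(D^{-4})$. This suffices because $w(1+|D|/W)\le w+|D|\le2|D|$.

On the complementary event, put $v=\lambda\zeta$. For $|v|>|D|/2$,
$$(1+v^2/\lambda^2)\varphi_\lambda(v)\lesssim\frac1{|v|(1+|v|/\lambda)^3}\lesssim\frac1{|D|(1+|D|/W)^3}.$$
The claim follows from $\int\{w^2+(D+v)^2\}^{-2}dv\lesssim w^{-3}$. ∎

#### A.3.4 Proof of Lemma 4

For $\gamma\in\Delta_M$, consider the target $p_\gamma=\frac12p_0+\frac12\sum_j\gamma_jp_j$. Let $\bar\gamma$ be uniform. The invariance assumption gives
$$\chi^2(p_\gamma\|\bar p)=\mathcal J\|\gamma-\bar\gamma\|^2/8 .$$
With $N=nR^2/s^2$, the Kullback–Leibler divergence between the two $n$-samples is thus $O(N\|\gamma-\bar\gamma\|^2)$.

Fix an integer $1\le u\le M/2$. The constant-weight Varshamov–Gilbert bound (Rigollet and Tsybakov, 2011) provides a family $\mathcal A$ of $u$-subsets of $\{1,\dots,M\}$ with pairwise symmetric differences at least $cu$ and with $\log|\mathcal A|\ge cu\log(eM/u)$. For $A\in\mathcal A$, set
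$$\gamma_A=(1-t)\bar\gamma+t\,\mathbf 1_A/u,\qquad t^2=\min\{1,\ c'u^2\log(eM/u)/N\}.$$
These vectors and $\bar\gamma$ have pairwise squared distances of order $t^2/u$. For small $c'$, each divergence from $\bar p$ is at most $\frac1{16}\log|\mathcal A|$. By Fano's lemma in the form of Tsybakov (2009, Theorem 2.5), every test among these hypotheses has maximal error probability bounded below by a constant. The minimax risk is therefore at least
$$cR^2\min\{1/u,\ u\log(eM/u)/N\}. \tag{16}$$

Let $\lambda=\log(e+M/\sqrt N)$ and $u_*=\sqrt{N/\lambda}$. Then $\psi_n(M)=R^2\min\{1,M/N,1/u_*\}$. If $u_*\ge\lfloor M/2\rfloor$, take $u=\lfloor M/2\rfloor$. Otherwise take $u=\lceil u_*\rceil$. In the latter case $1/u\ge\frac12\min\{1,1/u_*\}$, and
$$u\log(eM/u)\ge u_*\log(eM/u_*)\ge u_*\lambda=N/u_*,$$
because $M/u_*\ge2$ and $u_*\le\sqrt N$. In both cases (16) is at least $c\,\psi_n(M)$. ∎

#### A.3.5 Proof of Corollary 1

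Theorem 2 gives the lower bound. Theorem 1 with $\widehat b^{(l)}=b^{(l)}$ gives the upper bound corresponding to the second term of $\psi_n$.

For the other two terms, let $\tilde\beta=b^{(1)}+n^{-1}\sum_iX_i(Y_i-X_i^\top b^{(1)})$, which is unbiased for $\beta^*$. Let $\check\beta$ be its projection onto the convex hull of the sources. Then $\|\check\beta-\beta^*\|^2\le R^2$, and
$$\|\check\beta-\beta^*\|^2\le\langle\tilde\beta-\beta^*,\check\beta-\beta^*\rangle\le\max_l\langle\tilde\beta-\beta^*,b^{(l)}-\beta^*\rangle .$$
Each inner product in the maximum is an average of independent centered variables with sub-exponential norm $O(Rs)$. By Bernstein's inequality, the maximum has expectation $O(Rs\sqrt{\log L/n})$ when $\log L\le n$. When $\log L>n$, this quantity already exceeds $R^2$. Thus $\mathfrak R_n\lesssim\min\{R^2,Rs\sqrt{\log L/n}\}$, which completes the proof. ∎

#### A.3.6 Proof of Proposition 1

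The integrand defining $K$ is conjugate symmetric in $\omega$, so $K$ is real. The identity follows by substituting $\omega'=t\omega$ in the absolutely convergent integral
$$f(u)g(v)=\frac1{4\pi^2}\iint\hat f(\omega)\hat g(\omega')e^{\mathrm i(\omega u+\omega'v)}d\omega\,d\omega'.$$
With $w=\sqrt{1+t^2}$ and $F_t(\nu)=\hat f(\nu/w)\hat g(t\nu/w)$,
$$K(t,z)=\frac1{4\pi^2w^2}\int|\nu|F_t(\nu)e^{\mathrm i\nu z/w}d\nu .$$
The function $F_t$ is the restriction of a fixed Schwartz function on $\mathbb R^2$ to a line through the origin, traversed at unit speed. Its Schwartz seminorms are thus bounded uniformly in $t$, and the integral is $O(1)$. Now integrate by parts twice on each half-line. The first boundary term vanishes because of the factor $|\nu|$, so the integral is also $O(w^2/z^2)$. These two bounds give the claim. ∎

#### A.3.7 Proof of Proposition 2

The moments of $\Lambda$ follow by conditioning on $(\epsilon,\Omega)$. Let $\mathbf n=(\cos\theta,\sin\theta)^\top$. The variable $T=\mathbf n^\top\Omega$ is uniform on $[-1,1]$. Integrating over $\boldsymbol\zeta$ and then over $T$ gives
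$$\mathbf E\big[\Lambda e^{\mathrm i\omega(\xi\cos\theta+\xi'\sin\theta)}\big]=e^{-\sigma^2\omega^2/2}\,\mathbf E\big[(1+\mathrm i\omega\epsilon T)e^{\mathrm i\omega\epsilon T}\big]=e^{-\sigma^2\omega^2/2}\,\mathbf E\cos(\omega\epsilon).$$
The last step holds because the integrand is the derivative of $Te^{\mathrm i\omega\epsilon T}$ in $T$. The right side is the characteristic function of $\tilde\epsilon$, and a finite signed measure is determined by its Fourier transform. ∎

#### A.3.8 Proof of Proposition 3

Take $b^{(l)}=\rho\mathbf e_l$ with $\rho=R/\sqrt2$, and let $q$ be uniform. The relative boundary of the hull is at distance at least $\rho/L\ge\rho\sqrt{L/n}$ from $\beta^*$.

Let $\tilde X_i\in\mathbb R^{L-1}$ be the coordinates of $X_i$ in an orthonormal basis of the space parallel to the hull. Put
$$\epsilon_i^{\mathbb Q}=Y_i-X_i^\top\beta^*,\qquad \bar z=\frac1n\sum_i\epsilon_i^{\mathbb Q}\tilde X_i,\qquad Q=\frac1n\sum_i\tilde X_i\tilde X_i^\top .$$
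If $\widehat\beta_{\rm LS}$ lies in the relative interior, the normal equations give $\|\widehat\beta_{\rm LS}-\beta^*\|\ge\|\bar z\|/\|Q\|_{\rm op}$.

The summands of $\bar z$ are independent and centered. Gaussian moments give
$$\mathbf E\|\bar z\|^2=\frac{\sigma^2(L-1)+\rho^2(1-1/L)(L+1)}n\asymp\frac{R^2L}n$$
and
$$\mathbf E\|\bar z\|^4\le\frac{3\,\mathbf E\|\epsilon_1^{\mathbb Q}\tilde X_1\|^4}{n^2}\lesssim\frac{R^4L^2}{n^2}.$$
By the Paley–Zygmund inequality, $\|\bar z\|^2\gtrsim R^2L/n$ with probability at least some $c>0$. Since $\mathbf E\|Q-I\|_F^2=L(L-1)/n\le1$, we have $\|Q\|_{\rm op}\le C$ with probability at least $1-c/2$. On the intersection of these events, the squared error is at least a constant times $R^2L/n$, whether or not the minimizer is interior. ∎

#### A.3.9 Proof of Proposition 4

Let $S=n^3$ and $\rho=S\sigma$. The first group of sources is $\rho(\mathbf e_1+\mathbf e_l')$ for $l\le S$. The second is $\rho(\mathbf e_2+\mathbf e_l')$ for $S<l\le2S$. Then $R=2\rho=L\sigma$, so $L_{\rm eff}<2$. Let $q$ be uniform on the first group. The coordinate along $\mathbf e_2$ shows that
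$$\|\mathbf B\widehat q-\beta^*\|\ge\rho\sum_{l>S}\widehat q_l. \tag{17}$$

Put $p_{li}=\varphi_\sigma(Y_i-X_i^\top b^{(l)})$ and $\widehat p_i=\sum_l\widehat q_lp_{li}$. The optimality conditions are
$$\frac1n\sum_i\frac{p_{li}}{\widehat p_i}\le1\quad\text{for all } l,\quad\text{with equality if }\widehat q_l>0. \tag{18}$$
In particular, $n\widehat p_i\ge\max_lp_{li}$.

Say that $l$ *fits* $i$ if $|Y_i-X_i^\top b^{(l)}|\le\sigma\log n$. This has probability $O(\log n/S)$, independently over $i$. Let $\mathcal F$ be the event that no source fits two observations and that all $n$ noise variables are at most $\frac12\sigma\log n$ in absolute value. Then
$$\mathbf P(\mathcal F^c)\lesssim n^2\log^2(n)/S+ne^{-\log^2(n)/8}\to0 .$$
On $\mathcal F$, if $l$ does not fit $i$, comparison with the true source of $i$ gives
$$p_{li}/\widehat p_i\le\delta_n:=ne^{-3\log^2(n)/8}\to0 .$$

Call $i$ *misleading* if every source in the first group has absolute residual at least $2\sigma$, and some source in the second has absolute residual at most $\sigma$. This event has probability at least $c>0$. To see this, condition on $Z_i$, the noise, and the coordinates of $X_i$ along $\mathbf e_1,\mathbf e_2,\mathbf e'_{Z_i}$. With constant probability, the absolute noise lies in $[2\sigma,3\sigma]$ and these three coordinates lie in $[-1,1]$. The residuals of all other sources are then independent normal variables with variance $\rho^2$ and means $O(\rho)$. Each lies in $[-2\sigma,2\sigma]$ with probability at most $2/S$, and in $[-\sigma,\sigma]$ with probability at least $c/S$. The conditional probability that $i$ is misleading is thus at least $(1-2/S)^S(1-e^{-c})$.

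Work on $\mathcal F$. If a source $l\le S$ fits a misleading observation $i$, then $p_{li}\le e^{-3/2}n\widehat p_i$, and $l$ fits no other observation. The left side of (18) is then at most $e^{-3/2}+\delta_n<1$, so $\widehat q_l=0$. Hence $\sum_{l\le S}\widehat q_lp_{li}/\widehat p_i\le\delta_n$ for every misleading $i$. Multiplying (18) by $\widehat q_l$ and summing over the second group gives
$$\sum_{l>S}\widehat q_l=\frac1n\sum_i\sum_{l>S}\frac{\widehat q_lp_{li}}{\widehat p_i}\ge(1-\delta_n)\,\frac{\#\{i:\ i\text{ is misleading}\}}n .$$
Therefore $\mathbf E\sum_{l>S}\widehat q_l\ge c-o(1)$. Inequality (17) and Jensen's inequality complete the proof. ∎
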